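# Iterated Subspace Detours Solve Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace detour assembles a transport plan from low-dimensional problems, and this plan is usually not optimal. We prove that repeating detours removes the defect. For the quadratic cost with entropic regularization $\varepsilon$, we draw a coordinate axis and re-solve one-dimensional transport problems on the lines parallel to it. For a smooth strongly log-concave source and any bounded target, the plans converge exponentially to the optimal one, for every $\varepsilon>0$. The number of detours is linear in the dimension $d$ and polynomial in $1/\varepsilon$. For a target in a cube, $nd$ detours solve the unregularized problem with error $O(n^{-1/4}\log n)$ per coordinate, uniformly in $d$. Without entropy, lines fail. Planes then succeed for every smooth cost, but at a rate whose exponent is about $2/d$. Both results apply to Gromov-Wasserstein problems.

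## 1 Introduction

Optimal transport (OT) is simple on the line, and many methods try to reduce the general problem to low dimension. The Knothe-Rosenblatt rearrangement does so through conditional laws. The subspace detours of Muzellec and Cuturi (2019) couple two projections and then the conditional laws. Bonet et al. (2021) extended them to pairs of subspaces and to Gromov-Wasserstein (GW) costs. These plans are meant to be close to optimal, but they come with no general guarantee, and the choice of subspaces is left to heuristics.

Iterating projections has not closed this gap. The scheme of Pitié et al. (2007) and the sliced-Wasserstein flow aim at the target measure. Rates are known in Gaussian settings (Cozzi and Santambrogio, 2024; Thurin et al., 2026), but the flow does not produce the optimal map in general (Cozzi and Santambrogio, 2024). Díaz Martín et al. (2026) study exact recovery with one nonlinear slice, built from an optimal potential.

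In this work we use detours to improve a plan which already has the right marginals. Our main result, Theorem 1, bounds the error of any such plan by the sum of the improvements available along the $d$ coordinate axes, with a dimension-free constant. Random axes therefore suffice to reach the optimum. As far as we know, this is the first quantitative guarantee of optimality, for general targets, for a scheme made of one-dimensional transport problems. Theorem 2 treats the unregularized case, and Theorem 3 treats GW costs.

Three earlier lines of work are closest to ours.

- **Domain decomposition** (Benamou, 1995) re-optimizes a plan on full-dimensional cells. Bonafini and Schmitzer (2021) proved linear convergence of its entropic version, at a rate exponentially small in $1/\varepsilon$.
- **Projected Langevin dynamics** (Conforti et al., 2023) also move among plans with fixed marginals. Their exponential convergence was proved for large $\varepsilon$.
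- **The Gibbs sampler** for a strongly log-concave law contracts entropy (Ascolani et al., 2024). We borrow their idea of following a Knothe-Rosenblatt map one coordinate at a time. Their theorem does not apply here: a Gibbs step would need the unknown optimal potential, and would change the source marginal.

## 2 Background

This section fixes notation and collects the classical facts that we use. Throughout, $\mu\in\mathcal P_2(\mathbb R^d)$, the measure $\nu$ has compact support in $\mathbb R^q$, and $\Pi(\mu,\nu)$ is the set of their couplings.

### 2.1 Entropic optimal transport

For a cost $c$ and $\varepsilon\ge0$, we minimize
$$\mathcal C_\varepsilon(\gamma)=\int c\,d\gamma+\varepsilon I(\gamma),\qquad I(\gamma)=\mathrm{KL}(\gamma\,|\,\mu\otimes\nu),$$
over $\Pi(\mu,\nu)$. The *excess* of $\gamma$ is $\mathcal C_\varepsilon(\gamma)-\min\mathcal C_\varepsilon$.

**Schrödinger potentials.** Let $\varepsilon>0$. Suppose that, up to functions of one variable, $c=-\varepsilon\langle x,\xi(y)\rangle$ with $\xi$ continuous. The cost $\frac12|x-y|^2$ corresponds to $\xi(y)=y/\varepsilon$. The problem is then to minimize
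$$J(\gamma)=I(\gamma)-\int\langle x,\xi(y)\rangle\,d\gamma .$$
It has a unique minimizer $\gamma^*$, whose density with respect to $\mu\otimes\nu$ is
$$w^*(x,y)=e^{\langle x,\xi(y)\rangle-\varphi(x)-g(y)},\qquad \varphi(x)=\log\int e^{\langle x,\xi\rangle-g}\,d\nu, \tag{1}$$
with $\varphi\in L^1(\mu)$ and $g\in L^1(\nu)$ (Csiszár, 1975; Rüschendorf and Thomsen, 1993; see Nutz, 2022, Theorem 4.2).

The function $\varphi$ is convex. Its gradient and Hessian are the mean and covariance of $\xi$ under $w^*(x,\cdot)\nu$. Integrating $\log w^*$ gives
$$\Delta(\gamma):=J(\gamma)-J(\gamma^*)=\mathrm{KL}(\gamma\,|\,\gamma^*).$$
We always compute $\Delta(\gamma)$ relative to the marginals of $\gamma$ itself.

**Knothe-Rosenblatt rearrangement.** A *box* is a product of open intervals, possibly unbounded. Let $p,p^*$ be probability densities on a box, with $p^*$ positive and log-concave. Write $F_i,F_i^*$ for the distribution functions of the $i$-th coordinate given the preceding ones. The map defined by
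$$T_i(x)=F_i^*(\,\cdot\,|\,T_{<i}(x))^{-1}\big(F_i(x_i\,|\,x_{<i})\big)$$
sends $p$ to $p^*$.

The marginals of $p^*$ are positive and log-concave, so the quantile functions in this formula are $C^1$. Hence $T_i$ is nondecreasing and locally absolutely continuous in $x_i$ on the interval where $0<F_i<1$. Differentiating and multiplying gives
$$\prod_i\partial_iT_i(x)=\frac{p(x)}{p^*(T(x))}\qquad p\text{-almost everywhere.}\tag{2}$$

### 2.2 Subspace detours

Bonet et al. (2021) take subspaces $E\subset\mathbb R^d$ and $F\subset\mathbb R^q$, and solve the transport problem between the projected measures. They then optimize among the couplings whose image under the projections $(\pi^E,\pi^F)$ is that solution. We will use their freedom to take $E\neq F$.

### 2.3 Gromov-Wasserstein

A GW problem minimizes $Q(\gamma)=\iint \mathcal L\,d\gamma\,d\gamma$, or its regularization $Q_\varepsilon=Q+\varepsilon I$. For the three losses of Bonet et al. (2021), expanding the square gives
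$$Q(\gamma)=\text{const}+\int\ell\,d\gamma-\|A(\gamma)\|^2,\qquad A(\gamma)=\int\Psi\,d\gamma,$$
with the Euclidean or Frobenius norm and the following data.

| Loss $\mathcal L$ | $\ell$ | $\Psi$ |
|---|---|---|
| inner product: $(\langle x,x'\rangle-\langle y,y'\rangle)^2$ | $0$ | $\sqrt2\,xy^T$ |
| Hadamard: $\lVert x\odot x'-y\odot y'\rVert^2$ | $0$ | $\sqrt2\,x\odot y$ |
| squared distance, with centered marginals: $(\lVert x-x'\rVert^2-\lVert y-y'\rVert^2)^2$ | $-4\lVert x\rVert^2\lVert y\rVert^2$ | $\sqrt8\,xy^T$ |

Set $c_A=\ell-2\langle A,\Psi\rangle$. As in Vayer (2020) and Zhang et al. (2024), for every $A$,
$$Q(\gamma)=\text{const}+\|A\|^2+\int c_A\,d\gamma-\|A-A(\gamma)\|^2.\tag{3}$$

## 3 Iterated detours

We first define the iteration and show what can stop it. We then prove convergence along lines with entropy and along planes without it, before turning to GW.

### 3.1 Motivations

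We take $F$ to be the whole target space, and we read the prescribed projection from the current plan.

**Definition 1.** Let $\gamma\in\Pi(\mu,\nu)$, let $V\subset\mathbb R^d$ be a subspace and let $E=V^\perp$. A *detour of $\gamma$ along $V$* is a minimizer of $\mathcal C_\varepsilon$ over
$$\Pi_V(\gamma)=\{\gamma'\in\Pi(\mu,\nu):\ (\pi^E,\mathrm{Id})_\#\gamma'=(\pi^E,\mathrm{Id})_\#\gamma\}.$$

A detour keeps both marginals and never increases the objective. For the quadratic cost with $\varepsilon=0$, a detour along $\mathbb R\theta$ sorts each line by the value of $\langle\theta,y\rangle$.

Sorting is not enough. Let $\mu$ be uniform on a cube, let $O$ be the rotation by $\pi/3$ in the first two coordinates, and let $\gamma=(\mathrm{Id},O)_\#\mu$. Since $\langle\theta,O\theta\rangle>0$ for every $\theta\ne0$, all lines are already strictly sorted. No detour along a line moves $\gamma$. Yet $O$ is not a gradient, so $\gamma$ is not optimal (Brenier, 1991). Bonafini et al. (2023) describe a similar freezing in domain decomposition.

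We show that either entropy or a second dimension removes this obstruction.

### 3.2 Convergence along the coordinate axes

We work with the functional $J$. Let $(X,Y)\sim\gamma$, and let $X_{-i}$ denote all coordinates but the $i$-th, with law $\mu_{-i}$. Let $\gamma_z$ be the law of $(X_i,Y)$ given $X_{-i}=z$, with marginals $\mu_z,\nu_z$. We define $\Delta(\gamma_z)$ as in Section 2.1, using the scalar function $\xi_i$.

**Proposition 1.** *Let $I(\gamma)<\infty$. The detour along the $i$-th axis is unique. It replaces each $\gamma_z$ by the entropic optimal plan between $\mu_z$ and $\nu_z$, and it decreases $J$ by*
$$G_i(\gamma)=\int\Delta(\gamma_z)\,d\mu_{-i}(z).$$

*Proof.* See Appendix A.1. ∎

By (1), the density of the new conditional plan depends on $y$ only through $\xi_i(y)$. Each subproblem is thus a transport between two measures on the real line.

**Assumption (H).** The source is $\mu=\rho\,e^{-U}dx$ on a box, which may be $\mathbb R^d$. Here $e^{-U}$ is a probability density, $U$ is $C^2$, and for some $\lambda>0$,
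$$\nabla^2U\succeq\lambda\,\mathrm{Id},\qquad \partial_i^2U\le\Lambda\ \text{ for all } i,\qquad \sup\rho\le\omega\inf\rho .$$

**Theorem 1.** *Assume (H). Suppose that $|\xi_i|\le b$ for all $i$ and $|\xi|\le B$ on the support of $\nu$. Set*
$$\kappa=\frac{8\omega(\Lambda+2b^2)(\lambda+4B^2)}{\lambda^2}.$$
*Then every $\gamma\in\Pi(\mu,\nu)$ with $I(\gamma)<\infty$ satisfies*
$$\mathrm{KL}(\gamma\,|\,\gamma^*)\le\kappa\sum_{i=1}^dG_i(\gamma).\tag{4}$$
*Consequently, start from any such plan $\gamma_0$, and let $\gamma_{k+1}$ be the detour of $\gamma_k$ along an independent uniformly chosen axis. Then*
$$\mathbb E\,\mathrm{KL}(\gamma_k\,|\,\gamma^*)\le\Big(1-\frac1{\kappa d}\Big)^k\,\mathrm{KL}(\gamma_0\,|\,\gamma^*).$$

*Proof.* See Appendix A.2. ∎

The target may be discrete, disconnected or singular. Since $\kappa$ is polynomial in $1/\varepsilon$, we can also let $\varepsilon$ go to zero.

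**Corollary 1.** *Assume (H), and let $\nu$ be supported in $[-1,1]^d$. For $n\ge2$, take $c=\frac12|x-y|^2$, $\varepsilon=n^{-1/4}$ and $\gamma_0=\mu\otimes\nu$. Then*
$$\frac1d\Big(\mathbb E\int|x-y|^2\,d\gamma_{nd}-W_2^2(\mu,\nu)\Big)\le C\,\frac{\log n}{n^{1/4}},$$
*where $C$ depends only on $\lambda,\Lambda,\omega$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Can the entropy be dropped?

It can, if lines are replaced by planes. The cost no longer needs to be linear in $x$.

**Assumption (P).** We have $d\ge3$, and $\mu$ has a density bounded above and away from zero on a bounded open convex set $\Omega$. The cost is continuous on $\overline\Omega\times\operatorname{supp}\nu$. Its gradient $\nabla_xc$ is bounded by $L$ and is $L$-Lipschitz in $x$.

Take $\varepsilon=0$. Let $G_V(\gamma)$ be the decrease in cost produced by a detour along $V$, and let $\bar G(\gamma)$ be its mean over uniformly distributed planes $V$. When detours are not unique, we use any measurable selection.

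**Theorem 2.** *Assume (P). There is a constant $C$, depending only on $\Omega$ and the density bounds, such that every $\gamma\in\Pi(\mu,\nu)$ satisfies*
$$\mathcal C_0(\gamma)-\min\mathcal C_0\le CL\,\big(\bar G(\gamma)/L\big)^{2/(d+4)}.\tag{5}$$
*In particular, a plan which no planar detour improves is optimal. From any initial plan, $k$ detours along independent uniform planes leave an expected excess of at most $CL\,k^{-2/(d+2)}$.*

*Proof.* See Appendix B. ∎

### 3.4 Gromov-Wasserstein costs

Let $\mathcal G_\varepsilon(\gamma)$ be the excess of $\gamma$ for its own linearized cost $c_{A(\gamma)}$. For $\varepsilon=0$ this is the Frank-Wolfe gap. For $\varepsilon>0$ it vanishes exactly at the fixed points of the algorithm of Peyré et al. (2016), which solves a full OT problem at each step.

**Theorem 3.** *Let $\gamma_{k+1}$ be a random detour of $\gamma_k$ for the cost $c_{A(\gamma_k)}$.*

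1. *Assume (H), $\varepsilon>0$ and $I(\gamma_0)<\infty$, and use axes. For the inner product and Hadamard losses,*
$$\sum_{k\ge0}\mathbb E\,\mathcal G_\varepsilon(\gamma_k)\le\kappa d\,\big(Q_\varepsilon(\gamma_0)-\inf Q_\varepsilon\big).$$
*Here $\kappa$ is computed with $b=B=4R^2\|\int xx^Td\mu\|_{\rm op}^{1/2}/\varepsilon$, where $|y|\le R$ on the support of $\nu$.*
2. *Let $\mu$ be as in (P), take $\varepsilon=0$, and use planes. For all three losses, $\sum_k\mathbb E\,[\mathcal G_0(\gamma_k)^{(d+4)/2}]<\infty$.*

*If instead the cost $c_A$ is kept fixed, then for every plan $\gamma^\circ$,*
$$Q_\varepsilon(\gamma_k)\le Q_\varepsilon(\gamma^\circ)+\|A-A(\gamma^\circ)\|^2+r_k,$$
*where $r_k$ is the excess for $c_A$, bounded by Theorem 1 or 2 respectively.*

*Proof.* By (3) with $A=A(\gamma_k)$, a detour decreases $Q_\varepsilon$ at least as much as it decreases the linearized objective.

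In the first case, $\xi(y)=4Ny/\varepsilon$, where $N$ is $\int xy^Td\gamma_k$ or its diagonal part. Thus $|\xi|\le B$, and by (4) the mean decrease is at least $\mathcal G_\varepsilon(\gamma_k)/(\kappa d)$. In the second case, the costs $c_{A(\gamma)}$ satisfy (P) with a common $L$. By (5), the mean decrease is at least a constant times $\mathcal G_0(\gamma_k)^{(d+4)/2}$. In both cases we sum over $k$.

The last claim follows by subtracting (3) at $\gamma^\circ$ from (3) at $\gamma_k$. ∎

Running the fixed-cost iteration at each point of an $\eta$-net of the bounded set $\{A(\gamma)\}$ therefore finds the global GW optimum, up to an error $\eta^2+r_k$.

## 4 Illustrations

**Sources.** For the standard Gaussian, the quadratic cost and a target in the ball of radius $R$, we can take
$$\kappa=8(1+2R^2/\varepsilon^2)(1+4R^2/\varepsilon^2).$$
Any density bounded above and away from zero on $(-\frac12,\frac12)^d$ also satisfies (H). Take $U=|x|^2/(2d)+\text{const}$, whose oscillation is $1/8$. Then $\kappa$ is polynomial in $d$.

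**The factor $d$ is needed.** Let $\mu$ and $\nu$ be product measures, with $\xi=y/\varepsilon$ and $\gamma_0=\mu\otimes\nu$. A detour makes one factor optimal and leaves the others unchanged. Hence $\mathbb E\Delta(\gamma_k)=(1-1/d)^k\Delta(\gamma_0)$.

**Exact planar detours can be slow.** Take the quadratic cost and $\mu$ uniform on the unit ball. For a unit vector $u$ and $0<s\le1$, let
$$\gamma_0=(\mathrm{Id},N)_\#\mu,\qquad N=\mathrm{Id}-(1+s^2)uu^T.$$
Reflecting $x$ across $u^\perp$ lowers the cost by $2s^2/(d+2)$.

If $\operatorname{dist}(u,V)>s$, the compression of $N$ to the plane $V$ is symmetric positive definite. By Brenier's theorem on each section, $\gamma_0$ is then its own unique detour along $V$. The opposite event has probability at most $C_ds^{d-2}$, with $C_d\geq1$.

With $s=(2C_dk)^{-1/(d-2)}$, the plan stays fixed for $k$ steps with probability at least $1/2$. The worst-case expected excess is therefore at least of order $k^{-2/(d-2)}$. So the exponent in Theorem 2 must decay like $2/d$, whereas the exponent in Corollary 1 does not depend on $d$.

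## 5 Discussion

Iterated detours reach the optimal plan without any search for good subspaces. With entropy, the coordinate axes are enough, and the number of visits per axis depends on the dimension only through $\lambda,\Lambda,\omega,b,B$. Without entropy, two is the smallest dimension that works.

Our bounds count detours, and are not running times. As in the Knothe-Rosenblatt and Monge-Knothe constructions, one detour is a family of small problems indexed by the remaining coordinates. With sampled data, the conditional laws would have to be estimated. For GW, the adaptive iteration only guarantees stationarity, and the global guarantee uses a net whose size is exponential in the number of entries of $A$. We do not know the best power of $\varepsilon$ in Theorem 1, or the exact exponent in Theorem 2.

## A Detours along the axes

### A.1 Proof of Proposition 1

A plan $\gamma'$ is admissible exactly when $X_{-i}$ has law $\mu_{-i}$ and $\gamma'_z\in\Pi(\mu_z,\nu_z)$ for almost every $z$. The chain rule for relative entropy gives
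$$J(\gamma')=\text{const}+\int\Big[\mathrm{KL}(\gamma_z'\,|\,\mu_z\otimes\nu_z)-\int t\,\xi_i(y)\,d\gamma'_z(t,y)\Big]d\mu_{-i}(z),$$
where the constant depends only on the law of $(X_{-i},Y)$.

Each bracket has a unique minimizer. The map from the marginals to this minimizer has a Borel graph, by lower semicontinuity of the objective and of its minimum, so it is measurable. Gluing the minimizers proves the claim. ∎

### A.2 Proof of Theorem 1

In Parts 1 to 4 we assume $\rho=1$. Set $M=\Lambda+2b^2$, $\tau=\lambda/(2M)\le\frac12$ and $G=\sum_iG_i(\gamma)$. The gradient $\nabla U$ is Lipschitz, since $0\preceq\nabla^2U\preceq d\Lambda\,\mathrm{Id}$. In particular $U\in L^1(\mu)$ and $\nabla U\in L^2(\mu)$.

*Part 1: coupling $\gamma$ with $\gamma^*$.*

Let $w$ be the density of $\gamma$ with respect to $\mu\otimes\nu$, and let $(X,Y)\sim\gamma$. For $\nu$-almost every $y$, let $T(\cdot,y)$ be the Knothe-Rosenblatt map from $e^{-U}w(\cdot,y)$ to $e^{-U}w^*(\cdot,y)$. The second density is positive and log-concave by (1). The defining formulas make $T$ jointly measurable. Put
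$$X'=T(X,Y),\qquad v=X'-X,\qquad m(x)=\mathbb E[\xi(Y)\,|\,X=x].$$
Then $(X',Y)\sim\gamma^*$.

Both $X$ and $X'$ have law $\mu$, so $\mathbb EU(X')=\mathbb EU(X)$ and $\mathbb E\varphi(X')=\mathbb E\varphi(X)$. Convexity then gives
$$\mathbb E\langle v,\nabla U(X)\rangle\le-\frac\lambda2\,\mathbb E|v|^2,\qquad \mathbb E\langle v,\nabla\varphi(X)\rangle\le0.\tag{6}$$

Let $S_i=(1-\tau)x_i+\tau T_i$. By concavity of the logarithm, $\log\partial_iS_i\ge\tau\log\partial_iT_i$. We sum over $i$, use (2) and take expectations. The terms in $U$ cancel, and we get
$$\sum_i\mathbb E\log\partial_iS_i(X,Y)\ge\tau\big(I(\gamma)-I(\gamma^*)\big).\tag{7}$$
Each expectation on the left is well defined, because $\partial_iS_i\ge1-\tau$.

*Part 2: an estimate on one line.*

Fix $i$ and condition on $X_{-i}=z$, writing $\mathbb E_z$ for the conditional expectation. Let $r(t|y)$ be the density of $X_i$ given $Y=y$ under $\gamma_z$.

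Apply (1) to the marginals $\mu_z,\nu_z$, and call the convex potential $f$. For the optimal plan on this line, the conditional density of $t$ given $y$ is $e^{-W_y(t)}$, where
$$W_y(t)=U(t,z)+f(t)-t\,\xi_i(y)+\text{const}(y).$$
Since $f''$ is a variance of $\xi_i$, we have $W_y''\le\Lambda+b^2$.

As a function of $t=x_i$, the map $S_i$ is increasing and locally absolutely continuous on an interval that almost surely contains $X_i$. Its values lie in the $i$-th side of the box. Therefore $\int e^{-W_y(S_i)}\partial_iS_i\,dt\le1$, and Jensen's inequality gives
$$\mathbb E_z\log\frac{e^{-W_Y(X_i+\tau v_i)}\,\partial_iS_i}{r(X_i|Y)}\le0.$$
We have $\mathbb E_z[\log r(X_i|Y)+W_Y(X_i)]=\Delta(\gamma_z)$. Taylor's inequality for $W_Y$ thus yields
$$\mathbb E_z\log\partial_iS_i\le\Delta(\gamma_z)+\tau\,\mathbb E_z\big[v_i\big(\partial_iU(X)+f'(X_i)-\xi_i(Y)\big)\big]+\frac{\tau^2}2(\Lambda+b^2)\,\mathbb E_zv_i^2 .$$

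The functions $f'$ and $m_i$ are the conditional means of $\xi_i$ given $X_i$, under the optimal plan and under $\gamma_z$ respectively. These two plans have the same first marginal. Pinsker's inequality therefore gives $\mathbb E_z(f'-m_i)^2\le2b^2\Delta(\gamma_z)$, and hence
$$\tau\,\mathbb E_z[v_i(f'-m_i)]\le\Delta(\gamma_z)+\frac{\tau^2b^2}2\,\mathbb E_zv_i^2 .$$

This eliminates $f$. We integrate in $z$, sum over $i$, and use (6) and (7):
$$\tau\big(I(\gamma)-I(\gamma^*)\big)\le2G-\tau\,\mathbb E\langle v,\xi(Y)-m(X)\rangle-\frac\tau2(\lambda-\tau M)\,\mathbb E|v|^2.\tag{8}$$

*Part 3: cancellation of the entropies.*

Given $(X,Y)$, draw a second target point $\tilde Y$ with law $w(X,\cdot)\nu$. Then $(X,\tilde Y)\sim\gamma$. Define
$$K=\mathbb E\log\frac{w(X,\tilde Y)}{w^*(X',\tilde Y)}=\mathbb E\,\mathrm{KL}\big(w(X,\cdot)\nu\,\big|\,w^*(X',\cdot)\nu\big)\ge0.$$
Both logarithms are integrable, by (1) and because $I(\gamma)<\infty$.

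The vector $\xi(Y)-m(X)$ has mean zero given $X$. Also, $Y$ and $\tilde Y$ have the same law. Using (1), we obtain
$$\begin{aligned}\mathbb E\langle v,\xi(Y)-m(X)\rangle&=\mathbb E\langle X',\xi(Y)-\xi(\tilde Y)\rangle\\&=\mathbb E\log w^*(X',Y)-\mathbb E\log w^*(X',\tilde Y)\\&=I(\gamma^*)-I(\gamma)+K.\end{aligned}$$
When this is inserted in (8), the terms $I(\gamma)-I(\gamma^*)$ cancel. Since $\tau M=\lambda/2$, what remains is
$$K+\frac\lambda4\,\mathbb E|v|^2\le\frac{4M}\lambda\,G.\tag{9}$$

*Part 4: back to the relative entropy.*

By (1) and $\mathbb E\varphi(X')=\mathbb E\varphi(X)$,
$$\Delta(\gamma)=K+\mathbb E\log\frac{w^*(X',\tilde Y)}{w^*(X,\tilde Y)}=K+\mathbb E\langle v,m(X)\rangle.\tag{10}$$
Pinsker's inequality gives $\mathbb E|m(X)-\nabla\varphi(X)|^2\le2B^2\Delta(\gamma)$. Together with (6), this implies
$$\mathbb E\langle v,m\rangle\le\mathbb E\langle v,m-\nabla\varphi\rangle\le\tfrac12\Delta(\gamma)+B^2\,\mathbb E|v|^2.$$
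Hence, by (9),
$$\Delta(\gamma)\le2K+2B^2\,\mathbb E|v|^2\le2\Big(1+\frac{4B^2}\lambda\Big)\frac{4M}\lambda\,G.$$
This is (4) for $\rho=1$.

We also record a variant. For $s\ge1$, we have $\langle v,m\rangle\le s\lambda|v|^2/4+B^2/(s\lambda)$. So (9) and (10) give the following, for now with $\omega=1$:
$$\Delta(\gamma)\le\omega\Big(\frac{4Ms}\lambda\,G+\frac{B^2}{\lambda s}\Big).\tag{11}$$

*Part 5: bounded perturbations.*

We adapt the argument of Holley and Stroock (1987). Let $\mathcal R$ be the family of finite measures
$$R=e^{\langle x,\xi(y)\rangle-\alpha(x)-\beta(y)}\,\mu\otimes\nu,\qquad \alpha\in L^1(\mu),\ \beta\in L^1(\nu).$$
Write $D(\gamma|R)=\int(u\log u-u+1)\,dR$, where $u=d\gamma/dR$. The integrand is nonnegative. Direct computation gives $D(\gamma|R)-D(\gamma^*|R)=\Delta(\gamma)$. Since $\gamma^*\in\mathcal R$, it follows that
$$\Delta(\gamma)=\min_{R\in\mathcal R}D(\gamma|R).$$

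Now let $\rho$ be general, and set $\hat\gamma=\rho(x)^{-1}\gamma$. This is a probability measure with first marginal $\hat\mu=e^{-U}dx$. Its marginals are comparable to those of $\gamma$, so its mutual information is finite and it defines the same family $\mathcal R$. Multiplication by $\rho$ is a bijection of this family. Comparing integrands gives
$$(\inf\rho)\,\Delta(\hat\gamma)\le\Delta(\gamma)\le(\sup\rho)\,\Delta(\hat\gamma).$$

The same comparison applies on each line. There $\gamma_z=(\rho/\bar\rho(z))\,\hat\gamma_z$, with $\bar\rho=d\mu_{-i}/d\hat\mu_{-i}$. Integrating in $z$ gives $G_i(\gamma)\ge(\inf\rho)\,G_i(\hat\gamma)$.

Parts 1 to 4 apply to $\hat\gamma$, because they allow any target with the given support. As $\inf\rho\le1$, we have $\sup\rho\le\omega$. We obtain (4) and (11) in general.

Finally, a uniformly chosen axis decreases $\Delta$ on average by $G/d\ge\Delta/(\kappa d)$. ∎

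### A.3 Proof of Corollary 1

Here $b=1/\varepsilon$, $B^2=d/\varepsilon^2$ and $M\le(\Lambda+2)\sqrt n$. Let $\bar x$ be the mean of $e^{-U}$. The Brascamp-Lieb variance bound gives $\int|x-\bar x|^2d\mu\le\omega d/\lambda$. Thus the costs of any two plans differ by at most $Cd$, and $\varepsilon\Delta(\gamma_0)\le Cd$.

We may therefore assume that $n$ is large enough for $s=\lambda n/(4\omega M\log n)$ to be at least $1$. Set $a_k=\mathbb E\Delta(\gamma_k)$ and $r=\omega B^2/(\lambda s)$. By (11),
$$a_{k+1}-r\le\Big(1-\frac{\log n}{nd}\Big)(a_k-r).$$
Hence $\varepsilon a_{nd}\le\varepsilon r+\varepsilon a_0/n\le Cd\,n^{-1/4}\log n$.

It remains to bound the bias. Let $(X,Y)$ be optimal for $W_2$. Partition $[-1,1]^d$ into at most $(3/\varepsilon)^d$ cubes of side at most $\varepsilon$. Draw $\hat Y$ from $\nu$ conditioned on the cube containing $Y$, and let $\tilde\gamma\in\Pi(\mu,\nu)$ be the law of $(X,\hat Y)$.

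The mutual information $I(\tilde\gamma)$ is at most the entropy of the label of the cube, hence at most $d\log(3/\varepsilon)$. The cost changes by $\mathbb E\langle X-\bar x,Y-\hat Y\rangle\le C\varepsilon d$. Therefore
$$\mathcal C_0(\gamma_{nd})\le\varepsilon\Delta(\gamma_{nd})+\mathcal C_\varepsilon(\tilde\gamma)\le\varepsilon\Delta(\gamma_{nd})+\tfrac12W_2^2(\mu,\nu)+C\varepsilon d\log(3/\varepsilon).$$
Taking expectations concludes the proof. ∎

## B Detours along planes: proof of Theorem 2

By scaling, we take $L=1$. Let $D=\operatorname{diam}\Omega$, and fix any $\delta>\bar G(\gamma)$. We will glue approximate dual potentials on planes into one potential on $\Omega$.

*Part 1: potentials on planes.*

By the gluing lemma, a detour is an OT problem between $\mu(dz)$ and $\gamma(dx,dy)$. Its cost is $c(z,y)$ if $z-x\in V$, and $+\infty$ otherwise. This cost is lower semicontinuous and bounded below, so Kantorovich duality holds with continuous potentials (Villani, 2009, Theorem 5.10). It reads
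$$G_V(\gamma)=\inf_{f\in C(\overline\Omega)}\int\big(c(x,y)+f(x)-g_V(x,y)\big)\,d\gamma,\qquad g_V(x,y)=\min_{z\in(x+V)\cap\overline\Omega}\big(c(z,y)+f(z)\big).$$

For each $V$, take the first $f$ in a fixed dense sequence that comes within $\delta-\bar G(\gamma)$ of the infimum. Set
$$f_V(x)=\sup_y\big(g_V(x,y)-c(x,y)\big)\le f(x),\qquad e_V=c+f_V-g_V.$$
These functions are Borel in all variables, and $f_V$ is $1$-Lipschitz on each section parallel to $V$. On that section, the minimum of $c(\cdot,y)+f_V$ is still $g_V$. Thus $0\le e_V\le2D$ and $\iint e_V\,d\gamma\,dV\le\delta$. Moreover, for $z\in(x+V)\cap\Omega$,
$$c(x,y)-c(z,y)\le f_V(z)-f_V(x)+e_V(x,y).\tag{12}$$

*Part 2: increments along segments.*

Let $m(x)$ and $\bar e_V(x)$ be the means of $-\nabla_xc$ and of $e_V$ under a fixed Borel version of $\gamma(dy|x)$. For $p,p'\in\Omega$ with $p'-p\in V$, define:

- $P(p,p')$, the line integral of $m$ along the segment from $p$ to $p'$;
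- $N_V(p,p')$, the integral of $\bar e_V$ over that segment.

We claim that
$$|f_V(p')-f_V(p)-P(p,p')|\le C\,N_V(p,p')^{1/2}.\tag{13}$$

Write $p'=p+l\theta$ with $|\theta|=1$, and set $F(t)=f_V(p+t\theta)$. For $0<h<l$, (12) and Taylor's inequality give
$$F(t+h)-F(t)\ge h\langle m(p+t\theta),\theta\rangle-h^2/2-\bar e_V(p+t\theta).$$
We integrate over $[0,l-h]$ and divide by $h$. Since $F$ is $1$-Lipschitz and $|m|\le1$,
$$P(p,p')-F(l)+F(0)\le(2+D)h+N_V(p,p')/h.$$
This also holds for $h\ge l$, as the left side is at most $2l$. Optimizing in $h$ and exchanging $p$ and $p'$ proves (13).

*Part 3: gluing through triangles.*

As in the proof of the Poincaré lemma, define the bounded function $\psi(x)=\int P(o,x)\,d\mu(o)$. Take independent $(X,Y)\sim\gamma$, $Z\sim\mu$ and $O\sim\mu$. Let $V$ be the plane spanned by $Z-X$ and $O-X$. By (12), and by (13) on two sides of the triangle,
$$c(X,Y)-c(Z,Y)\le P(O,Z)-P(O,X)+CN_V(O,Z)^{1/2}+CN_V(O,X)^{1/2}+e_V(X,Y).$$

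Given $(X,Y)$, the directions of $O-X$ and $Z-X$ are independent and have bounded densities on the sphere. Let $\theta$ be the first of them. The conditional law of $(\theta,V)$ is then at most $C$ times the rotation-invariant one.

It follows that $\mathbb E\,e_V^2\le C\delta$. Extending $\bar e_V$ by zero outside $\Omega$ and using both density bounds, we also get
$$\mathbb E\,N_V(O,X)\le C\iint\!\!\int_0^D\bar e_V(x+t\theta)\,dt\,dx\,d(\theta,V)\le C\delta.$$
By symmetry, the same bound holds for $N_V(O,Z)$. Averaging over $O$ and applying Jensen's inequality gives
$$\iint\big[c(x,y)+\psi(x)-c(z,y)-\psi(z)\big]_+^2\,d\gamma(x,y)\,d\mu(z)\le C\delta.$$

Let $\tilde\gamma\in\Pi(\mu,\nu)$ have density $w$ with respect to $\mu\otimes\nu$. The measure $w(z,y)\,\gamma(dx,dy)\,\mu(dz)$ has $(x,y)$-marginal $\gamma$ and $(z,y)$-marginal $\tilde\gamma$. Under this measure the terms in $\psi$ cancel. The Cauchy-Schwarz inequality yields
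$$\mathcal C_0(\gamma)-\mathcal C_0(\tilde\gamma)\le C\,\|w\|_{L^2(\mu\otimes\nu)}\,\delta^{1/2}.\tag{14}$$

*Part 4: a competitor with bounded density.*

We use a block approximation, as in Carlier et al. (2023) and Eckstein and Nutz (2024). For $0<\sigma\le D$, partition $\Omega$ into the Voronoi cells of a maximal $\sigma$-separated set. The cells have diameter at most $2\sigma$ and, by convexity, mass at least $\sigma^d/C$.

Let $(X,Y)$ now be an optimal plan, and draw $Z$ from $\mu$ conditioned on the cell of $X$. The law $\tilde\gamma$ of $(Z,Y)$ has density $w\le C\sigma^{-d}$, so $\|w\|_{L^2}^2\le C\sigma^{-d}$.

Take a Kantorovich potential $\phi$ which is a supremum of functions $\text{const}-c(\cdot,y)$. It is $1$-Lipschitz, the function $\Phi=\phi+|x|^2/2$ is convex, and $\nabla_xc(X,Y)=-\nabla\phi(X)$ almost surely. Since $(X,Z)$ is exchangeable, Taylor's inequality gives
$$\mathcal C_0(\tilde\gamma)-\min\mathcal C_0\le\tfrac12\,\mathbb E\langle\nabla\Phi(Z)-\nabla\Phi(X),Z-X\rangle .$$
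The integrand is nonnegative, so the right side is at most
$$C\sigma^{-d}\int_{|h|\le2\sigma}\int_{\Omega\cap(\Omega-h)}\langle\nabla\Phi(x+h)-\nabla\Phi(x),h\rangle\,dx\,dh.$$
After a translation, the two terms of the inner integral cancel outside sets of volume $O(|h|)$. As $\nabla\Phi$ is bounded, the whole expression is at most $C\sigma^2$.

By (14), the excess of $\gamma$ is at most $C(\sigma^2+\sigma^{-d/2}\delta^{1/2})$. If $\delta^{1/(d+4)}\le D$, we choose $\sigma=\delta^{1/(d+4)}$. Otherwise we use that the excess never exceeds $D$. In both cases it is at most $C\delta^{2/(d+4)}$. Letting $\delta\downarrow\bar G(\gamma)$ proves (5).

Finally, let $a_k$ be the expected excess after $k$ detours, and let $\beta=(d+2)/2$. By (5) and Jensen's inequality, $a_{k+1}\le a_k-a_k^{1+\beta}/C$. Thus $a_{k+1}^{-\beta}\ge a_k^{-\beta}+\beta/C$ as long as $a_{k+1}>0$, which gives $a_k\le Ck^{-2/(d+2)}$. ∎
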